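# Counting the Good Scenario Groups of a Stochastic Mixed-Integer Program with Convex Recourse Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sandıkçı, Kong and Schaefer bound a two-stage stochastic mixed-integer program by solving a subproblem for every group of $k$ scenarios. Averaging the optimal values gives a lower bound, and the best first-stage solution gives an upper bound. We ask how many groups give a good solution, and we answer in terms of the gap $G$ of the lower bound.

We assume a bounded first stage and finite recourse costs that are convex and Lipschitz in the continuous first-stage variables. Suppose that the integer part of the first stage takes $N$ values and the continuous part has dimension $d$, and let $D=Nd+\max\{N-2,0\}$. For every $\varepsilon$ above an explicit threshold, which is $O(N(d+1)/k)$ for normalized costs, a share of at least $C^{-(D+1)}(\varepsilon/(\varepsilon+G))^D$ of the groups have only $\varepsilon$-optimal solutions. The constant $C$ is absolute and the exponent $D$ is optimal.

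For normalized stochastic linear programs, we deduce that the worst-case median gap of the best of $M$ random groups has order $\min\{1,\sqrt{d/k}\,M^{-1/d}+d/k\}$. We also show that a threshold is necessary and that the upper bounds need not improve with $k$.

## 1 Introduction

This paper concerns two-stage stochastic mixed-integer programs (SMIPs) with finitely many scenarios,

$$RP=\min_{x\in X}F(x),\qquad F(x)=c^Tx+\sum_{i=0}^Kp_iQ_i(x),$$

where

$$X=\{x\in\mathbb R_+^{n_1-k_1}\times\mathbb Z_+^{k_1}:Ax=b\},\qquad Q_i(x)=\min_{y\in\mathbb Y}\{q_i^Ty:T_ix+W_iy=h_i\},$$

and $\mathbb Y$ imposes sign and integrality restrictions. Scenario $0$ is a *reference scenario*, whose probability may be zero. The scenarios in $S=\{1,\dots,K\}$ have positive probability.

Building on Birge [3], Sandıkçı, Kong and Schaefer [14] attach a subproblem to each group of $k$ scenarios. A weighted average of the optimal values is a lower bound $EGSO(k)$. The smallest value of $F$ at the first-stage solutions is an upper bound $EFGS(k)$. In their experiments the upper bound tends to be the more accurate of the two, and it is much more expensive. They suggest estimating both bounds from a sample of the $\binom Kk$ groups.

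An average is easy to estimate by sampling, but a minimum may be attained by one exceptional group. This raises the following question. *What share of the groups yields a solution whose error is small compared with the error of the lower bound?*

We answer it for programs with a bounded first stage whose recourse costs are finite, and convex and Lipschitz in the continuous first-stage variables. Let $N$ be the number of feasible values of the integer part, $d$ the dimension of the continuous part, and $D=Nd+\max\{N-2,0\}$. Suppose that $D\ge1$. For an absolute constant $C$, the best solution $\hat x$ from $M\ge C^D$ random groups satisfies, with probability at least $1/2$,

$$F(\hat x)-RP\le\max\Big\{CM^{-1/D}\big(RP-EGSO(k)\big),\ RES(k)\Big\}.\tag{1}$$

The *resolution* $RES(k)$ is defined in Section 2. For normalized costs it is $O(N(d+1)/k)$, and it is smaller when $F$ grows away from its minimizer. Inequality (1) holds on each such instance, and the factor $CM^{-1/D}$ depends on neither $K$ nor $k$.

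Work following [14] has extended the bounds to multistage programs [11, 15] and has sampled partitions of the scenarios to obtain lower bounds [1]; see [12] for a recent survey. We know of no estimate of the share of good groups in this literature. Hanneke et al. [8] study the best subset of the data in convex learning problems, but do not count the good subsets.

With independent sampling, group subproblems become replications of the sample average approximation (SAA), and the lower-bound gap becomes the bias studied by Mak, Morton and Wood [13]. Kleywegt, Shapiro and Homem-de-Mello [10] select the best of several replications. Sample complexity bounds [5, 6, 10] describe the accuracy of a *typical* replication, which has worst-case order $k^{-1/2}$. Our result concerns the rare replications that do much better, and it also applies to SAA (Corollary 2).

The proof draws on three earlier ideas.

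- We split each cost into an affine part and a nonnegative remainder, as Carmon, Livni and Yehudayoff [5] do.
- We need a lower bound on the probability that a random vector sum is small. The prototype is Beck's theorem [2] for signed sums in Euclidean space. Our pigeonhole step resembles the partial coloring method of discrepancy theory.
- We use a normal approximation in Wasserstein distance. The bounds for general covariance in [7, 16] lose a power of the logarithm of the number of summands. We avoid this loss by adapting a symmetrization of Bonis [4].

Section 2 fixes the definitions, and Section 3 proves three lemmas on random sums. Section 4 contains the main theorem. Section 5 examines its tightness and gives a counterexample for $EFGS$. Section 6 discusses limitations and open questions.

## 2 Group subproblems and good groups

Let $\mathcal P_k(S)$ be the family of $k$-element subsets of $S$, and let $\rho(\Gamma)=\sum_{i\in\Gamma}p_i$. A *fiber* is a nonempty subset of $X$ obtained by fixing the integer variables.

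**Assumption 1** *The set $X$ is nonempty and bounded. Each of $Q_0,\dots,Q_K$ is finite on $X$, and is convex and Lipschitz on every fiber.*

Given boundedness and finiteness, the assumption holds whenever the recourse is continuous. It also holds for arbitrary mixed-integer recourse when the first stage is pure integer. Denote the fibers by $X_1,\dots,X_N$, let $d$ bound their dimensions, and put

$$H=N(d+1),\qquad D=Nd+\max\{N-2,0\}.$$

**Definition 1** *([14]) For nonempty $\Gamma\subseteq S$, the group subproblem is*

$$z^*(\Gamma)=\min_{x\in X}\Big\{c^Tx+p_0Q_0(x)+(1-p_0)\sum_{i\in\Gamma}\frac{p_i}{\rho(\Gamma)}Q_i(x)\Big\}.$$

*Let $x^G(\Gamma)$ be an optimal solution, and let $x^G(\{0\})$ be optimal for the reference scenario alone. Then*

$$EGSO(k)=\frac{\sum_{\Gamma\in\mathcal P_k(S)}\rho(\Gamma)z^*(\Gamma)}{\binom{K-1}{k-1}(1-p_0)},\qquad EFGS(k)=\min_{\Gamma\in\mathcal P_k(S)\cup\{\{0\}\}}F(x^G(\Gamma)).$$

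**Definition 2** *A group is $\varepsilon$-good if every optimal solution $x$ of its subproblem satisfies $F(x)\le RP+\varepsilon$. The share of $\varepsilon$-good groups in $\mathcal P_k(S)$ is denoted $\pi_k(\varepsilon)$. The sampled upper bound is*

$$EFGS_M(k)=\min_{1\le m\le M}F(x^G(\Gamma_m)),$$

*where $\Gamma_1,\dots,\Gamma_M$ are independent and uniform on $\mathcal P_k(S)$.*

We absorb the probabilities and the reference scenario into the costs by setting

$$g_i(x)=\frac{Kp_i}{1-p_0}\big(c^Tx+p_0Q_0(x)+(1-p_0)Q_i(x)\big),\qquad i\in S.$$

Fix an optimal solution $x^*$ of the full problem, and number the fibers so that $x^*\in X_1$. Write

$$f_i=g_i-g_i(x^*),\qquad f_\Gamma=\frac1{|\Gamma|}\sum_{i\in\Gamma}f_i,\qquad f=f_S=F-RP.$$

The sum $\sum_{i\in\Gamma}g_i$ equals $K\rho(\Gamma)/(1-p_0)$ times the objective of the group subproblem. Hence the solutions of that subproblem are the minimizers of $f_\Gamma$. Since $K\binom{K-1}{k-1}=k\binom Kk$, the lower-bound gap is

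$$G_k\equiv RP-EGSO(k)=\mathbb E\Big[-\min_Xf_\Gamma\Big],\qquad\Gamma\text{ uniform on }\mathcal P_k(S).\tag{2}$$

Finally, fix any norm on $\mathbb R^{n_1}$ such that

$$|g_i(x)-g_i(x')|\le\|x-x'\|\qquad\text{for all }x,x'\in X,\ i\in S.\tag{3}$$

The fibers are compact and disjoint, so a large multiple of any norm will do. Let $\Delta$ be the diameter of $X$ in this norm. We call the instance *normalized* if $\Delta\le1$. Unequal probabilities affect $\Delta$ through the factors $Kp_i/(1-p_0)$.

**Definition 3** *With $C_0=10^6$, the resolution at group size $k$ is*

$$RES(k)=\max_{x\in X}\Big\{\frac{C_0H}{k}\|x-x^*\|-f(x)\Big\}.$$

We always have $0\le RES(k)\le C_0H\Delta/k$. If $f(x)\ge\mu\|x-x^*\|^2$ on $X$ for some $\mu>0$, then $RES(k)\le(C_0H/k)^2/(4\mu)$. If $f(x)\ge\mu\|x-x^*\|$ on $X$, then $RES(k)=0$ for $k\ge C_0H/\mu$. We have not optimized any constants.

## 3 Sums over random groups

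For $0<\tau<1$, a *$\tau$-sample* of a set contains each of its elements independently with probability $\tau$. The first lemma splits the scenarios into two parts whose sampling errors can be coupled so that they almost cancel.

**Lemma 1** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$, and let $\|v_i\|\le1$ for $i\in S$. For $I\subseteq S$, let $\Lambda_I$ be a $\tau$-sample of $I$, and put*

$$U_I=\sum_{i\in\Lambda_I}v_i-\tau\sum_{i\in I}v_i.$$

*There are a partition $S=I\cup J$ and a coupling of $\Lambda_I$ and $\Lambda_J$ under which $\mathbb E\|U_I+U_J\|\le7n$.*

**Proof.** By John's theorem, we may choose coordinates in which the Euclidean norm satisfies $|w|\le\|w\|\le\sqrt n|w|$. Let $\zeta$ be a standard normal vector, and put

$$\nu=\tau(1-\tau),\qquad\Sigma=\frac\nu2\sum_{i\in S}v_iv_i^T,\qquad\Omega_t=t\Sigma+\mathrm{Id}.$$

Let $\mathsf W$ be the 1-Wasserstein distance for $\|\cdot\|$. We show that a uniformly random subset $I$ of $S$ satisfies

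$$\mathbb E_I\,\mathsf W\big(U_I,\Omega_1^{1/2}\zeta\big)\le7n/2.\tag{4}$$

The complement $J$ has the same distribution as $I$, and the normal vector is symmetric. Thus (4) gives a partition with $\mathsf W(U_I,-U_J)\le7n$. An optimal coupling of these two vectors lifts to a coupling of the samples.

Fix $I$, and write $U=U_I=\sum_{i\in I}(\chi_i-\tau)v_i$ with independent indicators $\chi_i$. By Kantorovich duality and mollification, it suffices to test with smooth functions $\varphi$ that are 1-Lipschitz for $\|\cdot\|$ and have bounded derivatives. Put

$$a=\sqrt{1-t},\qquad\varphi_t(w)=\mathbb E\varphi(w+\Omega_t^{1/2}\zeta),\qquad\Psi(t)=\mathbb E\varphi_t(aU).$$

Then $\Psi(1)=\mathbb E\varphi(\Omega_1^{1/2}\zeta)$ and $|\Psi(0)-\mathbb E\varphi(U)|\le\mathbb E\|\zeta\|\le n$. For $0<t<1$,

$$2\Psi'(t)=\mathbb E\big\langle\Sigma,\nabla^2\varphi_t(aU)\big\rangle-\frac1a\sum_{i\in I}\mathbb E\big[(\chi_i-\tau)\psi_i(\chi_i)\big],\tag{5}$$

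where $\psi_i(s)$ is $\langle v_i,\nabla\varphi_t(aU)\rangle$ with $\chi_i$ replaced by $s\in[0,1]$.

Let $y_i=\Omega_t^{-1/2}v_i$. We have $\psi_i'(\chi_i)=a\,v_i^T\nabla^2\varphi_t(aU)v_i$. Differentiating the normal density three times gives $|\psi_i'''|\le\sqrt6\,a^3|y_i|^3$, because $|\langle v_i,\nabla\varphi\rangle|\le1$ and the third Hermite polynomial has $L^2$ norm $\sqrt6$.

Let $\omega_i=(1-\tau)/2$ if $\chi_i=1$, and $\omega_i=\tau/2$ otherwise. Taking expectations over $\chi_i$ alone,

$$\mathbb E[(\chi_i-\tau)\psi_i(\chi_i)]=\nu\big(\psi_i(1)-\psi_i(0)\big),\qquad\mathbb E[\omega_i\psi_i'(\chi_i)]=\nu\,\frac{\psi_i'(0)+\psi_i'(1)}2.$$

By the trapezoid rule, these differ by at most $\nu\sup|\psi_i'''|/12\le a\nu|y_i|^3$.

Put $\Theta=\Sigma-\sum_{i\in I}\omega_iv_iv_i^T$. Gaussian integration by parts gives

$$\big|\langle\Theta,\nabla^2\varphi_t(w)\rangle\big|=\big|\mathbb E_\zeta\langle\nabla\varphi(w+\Omega_t^{1/2}\zeta),\Theta\Omega_t^{-1/2}\zeta\rangle\big|\le\sqrt n\,\|\Theta\Omega_t^{-1/2}\|_{\mathrm F},$$

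where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Therefore (5) implies

$$2|\Psi'(t)|\le\sqrt n\,\mathbb E\|\Theta\Omega_t^{-1/2}\|_{\mathrm F}+\nu\sum_{i\in S}|y_i|^3.\tag{6}$$

The right-hand side does not depend on $\varphi$.

Now let $I$ be random, so that $\Theta=\sum_{i\in S}(\nu/2-\mathbf 1_{i\in I}\,\omega_i)v_iv_i^T$. The coefficients are independent, with mean zero and variance at most $\nu/8$. Hence

$$\mathbb E\|\Theta\Omega_t^{-1/2}\|_{\mathrm F}^2\le\frac\nu8\sum_{i\in S}|y_i|^2=\frac14\operatorname{tr}(\Sigma\Omega_t^{-1})\le\frac n{4t}.$$

After averaging over $I$, the first term in (6) thus has integral at most $n$ over $(0,1)$.

For the second term, use an orthonormal eigenbasis of $\Sigma$, with eigenvalues $s_l$. Since $\sum_lv_{il}^2\le1$, Jensen's inequality gives

$$|y_i|^3=\Big(\sum_l\frac{v_{il}^2}{1+ts_l}\Big)^{3/2}\le\sum_l\frac{v_{il}^2}{(1+ts_l)^{3/2}}.$$

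The second term is therefore at most $2\sum_ls_l(1+ts_l)^{-3/2}$, whose integral is at most $4n$. The left-hand side of (4) is then at most $n+(n+4n)/2$. □

The next lemma shows that sampling preserves sums of nonnegative Lipschitz functions up to constant factors and a small additive error.

**Lemma 2** *For $j=1,\dots,N$, let $Y_j$ lie in a ball of radius $r_j>0$ in a normed space of dimension at most $d$. For $i\in S$, let $B_i$ be 2-Lipschitz on each $Y_j$, with values in $[0,2r_j]$ there. Let $\Lambda$ be a $\tau$-sample of $I\subseteq S$, or let $I=S$ and let $\Lambda$ be uniform on $\mathcal P_{\tau K}(S)$. There is a function $Z=Z(\Lambda)\ge0$ with $\mathbb EZ\le12H$ such that, for all $j$ and $x\in Y_j$,*

$$\frac\tau8\sum_{i\in I}B_i(x)-r_jZ\le\sum_{i\in\Lambda}B_i(x)\le8\tau\sum_{i\in I}B_i(x)+r_jZ.$$

**Proof.** Rescale so that every $r_j=1$. For each integer $t\ge0$, choose a $2^{-t-3}$-net of $Y_j$ with at most $2^{(t+5)d}$ points. To a net point $y$ assign the set

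$$E=\{i\in I:B_i(y)\ge\tfrac34\,2^{-t}\}.$$

Let $Z_t$ be the maximum of $0$ and of the numbers $\tau|E|/2-|\Lambda\cap E|$ and $|\Lambda\cap E|-2\tau|E|$, over all such sets at level $t$ and all $j$.

For real $s$ we have $\mathbb E\exp(s|\Lambda\cap E|)\le\exp(\tau|E|(e^s-1))$. For samples of fixed size, this follows from Hoeffding's theorem that the expectation of a convex function of the sample sum is no larger without replacement than with replacement [9, Theorem 4]. Taking $s=\pm1$ gives $\mathbb Ee^{Z_t}\le3N2^{(t+5)d}$. Thus $Z=\sum_t2^{-t}Z_t$ satisfies $\mathbb EZ\le2\ln(3N)+12d\le12H$.

Given $x\in Y_j$, let $E_t$ be the set assigned to a nearest net point at level $t$. For $i\in I$, if $B_i(x)\ge2^{-t}$ then $i\in E_t$, and if $i\in E_t$ then $B_i(x)\ge2^{-t-1}$. Hence

$$B_i(x)\le\sum_t2^{-t}\mathbf 1_{i\in E_t}\le4B_i(x).$$

Sum these inequalities over $\Lambda$ and over $I$, and use $\tau|E_t|/2-Z_t\le|\Lambda\cap E_t|\le2\tau|E_t|+Z_t$. □

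For vectors $v_i$, write $v(\Gamma)=\sum_{i\in\Gamma}v_i$.

**Lemma 3** *Suppose that $v(S)=0$, that $\ell$ is a nonnegative sublinear function, and that $1\le k<K$. If $\Lambda$ is a $(k/K)$-sample of $S$ and $\Gamma$ is uniform on $\mathcal P_k(S)$, then $\mathbb E\ell(v(\Lambda))\le2\,\mathbb E\ell(v(\Gamma))$.*

**Proof.** Generate $\Gamma$ from $\Lambda$ by adding or deleting uniformly chosen elements until the size is $k$. Then $\Gamma$ is uniform and independent of $|\Lambda|$. Moreover, $v(\Lambda)=\kappa\,\mathbb E[v(\Gamma)\mid\Lambda]$, where

$$\kappa=\max\Big\{\frac{|\Lambda|}k,\ \frac{K-|\Lambda|}{K-k}\Big\}.$$

Apply Jensen's inequality, and note that $\mathbb E\kappa\le2$. □

## 4 Upper bounds from sampled group subproblems

### 4.1 The share of good groups

We can now bound the share of good groups in terms of the lower-bound gap $G_k=RP-EGSO(k)$.

**Theorem 1** *There is an absolute constant $C_1\ge1$ with the following property. Under Assumption 1, for any reference scenario, any $1\le k<K$, and any positive $\varepsilon\ge RES(k)$,*

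$$\pi_k(\varepsilon)\ge C_1^{-(D+1)}\Big(\frac{\varepsilon}{\varepsilon+G_k}\Big)^D.\tag{7}$$

**Proof.** Put $\lambda=k/(C_0H)$ and $\tau=k/K$. A bar denotes an average over $i\in S$. The condition on $\varepsilon$ says that

$$\|x-x^*\|\le\lambda(f(x)+\varepsilon)\qquad\text{for all }x\in X.\tag{8}$$

Let $a_j$ minimize $f$ on $X_j$, with $a_1=x^*$, and define

$$e_j=f(a_j)+\varepsilon,\qquad r_j=3\lambda e_j,\qquad Y_j=\{x\in X_j:f(x)\le f(a_j)+e_j\}.$$

By (3) and (8), $|f_i(a_j)|\le r_j$, and $\|x-a_j\|\le r_j$ for $x\in Y_j$.

Each $f_i$ extends from $X_j$ to a convex 1-Lipschitz function on the affine hull of $X_j$. The optimality condition at $a_j$ and the subdifferential sum rule give subgradients $u_{ij}$ of these extensions at $a_j$ with $\bar u_j(x-a_j)\ge0$ on $X_j$. They are linear functionals on the direction space of $X_j$, with dual norm $\|u_{ij}\|_*\le1$. On $X_j$, write

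$$f_i=w_i+B_i,\qquad w_i(x)=f_i(a_j)+u_{ij}(x-a_j).$$

The remainders $B_i$ satisfy the hypotheses of Lemma 2. On $Y_j$ we have $\bar w\le2e_j$ and $\bar B\le e_j$.

The functions $w_i$ belong to the space $\mathcal W$ of functions on $X$ that are affine on each fiber and vanish at $x^*$. This space has dimension at most $H-1$. For $w\in\mathcal W$ with linear part $u_j$ on $X_j$, define

$$\|w\|=\max_j\max\Big\{\frac{|w(a_j)|}{r_j},\ \|u_j\|_*\Big\},$$

$$\ell(w)=\max_j\max_{x\in Y_j}\frac{-w(x)}{e_j},\qquad[w]=\max\{\ell(w),\ell(-w)\}.$$

The function $\ell$ is sublinear, and it is nonnegative because $w(x^*)=0$. The seminorm $[\cdot]$ satisfies $[w]\le6\lambda\|w\|$.

Put $v_i=w_i-\bar w$, so that $\|v_i\|\le2$ and $v(S)=0$. Let $w^\circ\in\mathcal W$ equal $0$ on $X_1$ and $1$ on the other fibers. Then $\mathcal W/\mathbb Rw^\circ$ has dimension at most $D$.

The rest of the proof has four steps:

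1. A group is good if its affine parts are balanced and its remainders are not too small.
2. The gap $G_k$ controls the typical imbalance.
3. A $\tau$-sample is nearly balanced with the required probability.
4. The size of the sample can be corrected to $k$.

*Step 1.* We claim that $\Gamma\in\mathcal P_k(S)$ is $\varepsilon$-good if

$$[v(\Gamma)-tw^\circ]\le\frac k{100}\qquad\text{for some }t\ge0,\tag{9}$$

and

$$\frac1k\sum_{i\in\Gamma}B_i(x)\ge\frac{\bar B(x)}8-\frac{e_j}{100}\qquad\text{for all }j\text{ and }x\in Y_j.\tag{10}$$

We have $f_\Gamma=\bar w+v(\Gamma)/k+\sum_{i\in\Gamma}B_i/k$. The function $tw^\circ$ is nonnegative and constant on each fiber, and $\bar u_j(x-a_j)\ge0$. Therefore (9) and (10) give, for $x\in Y_j$,

$$f_\Gamma(x)-f_\Gamma(a_j)\ge\frac{f(x)-f(a_j)}8-\frac{3e_j}{100},\qquad f_\Gamma(a_j)\ge f(a_j)-\frac{e_j}{100}.\tag{11}$$

Let $\hat x\in X_j$ minimize $f_\Gamma$ over $X$. If $\hat x\notin Y_j$, the segment from $a_j$ to $\hat x$ contains a point $y$ with $f(y)=f(a_j)+e_j$. Then (11) gives $f_\Gamma(y)>f_\Gamma(a_j)\ge f_\Gamma(\hat x)$, which contradicts convexity. Thus $\hat x\in Y_j$. Adding the inequalities in (11) and using $e_j\le f(\hat x)+\varepsilon$, we obtain

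$$0=f_\Gamma(x^*)\ge f_\Gamma(\hat x)\ge\frac{f(\hat x)}8-\frac{f(\hat x)+\varepsilon}{25}.$$

Hence $f(\hat x)\le\varepsilon$.

*Step 2.* Let $\Gamma$ be uniform on $\mathcal P_k(S)$. For $x\in Y_j$, the upper estimate in Lemma 2 gives

$$-v(\Gamma)(x)=-kf_\Gamma(x)+k\bar w(x)+\sum_{i\in\Gamma}B_i(x)\le-k\min_Xf_\Gamma+10ke_j+3\lambda e_jZ.$$

Divide by $e_j\ge\varepsilon$, maximize over $j$ and $x$, and take expectations. Since $\min_Xf_\Gamma\le0$ and $36\lambda H\le k$, equation (2) yields

$$\mathbb E\ell(v(\Gamma))\le k(G_k/\varepsilon+11).$$

Define $U_I$ from the vectors $v_i$ as in Lemma 1. By Lemma 3, $\mathbb E\ell(U_S)\le R$, where $R=22k(\varepsilon+G_k)/\varepsilon$. The vector $U_S$ is the sum of $U_I$ and an independent vector of mean zero. By Jensen's inequality,

$$\mathbb E\ell(U_I)\le R\qquad\text{for every }I\subseteq S.\tag{12}$$

*Step 3.* Apply Lemma 1 to the vectors $(v_i/2,1)$ in $\mathcal W\times\mathbb R$ with the maximum norm. This gives a partition $S=I\cup J$ and a coupled pair $(\Lambda_I,\Lambda_J)$. Put

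$$n_I=|\Lambda_I|-\tau|I|,\qquad n_J=|\Lambda_J|-\tau|J|,\qquad\sigma=\sqrt{K\tau(1-\tau)}.$$

Let $Z_I$ and $Z_J$ be the variables of Lemma 2 for the two samples. By Markov's inequality, each of the following six conditions fails with probability at most $1/12$:

$$\max\{\|U_I+U_J\|/2,\ |n_I+n_J|\}\le84H,\qquad|n_I|\le12\sigma,$$

$$\ell(U_I)\le12R,\qquad\ell(U_J)\le12R,\qquad Z_I\le144H,\qquad Z_J\le144H.$$

Call the pair *regular* if all six hold. For a regular pair,

$$\ell(-U_I)\le\ell(U_J)+[U_I+U_J]\le12R+1008\lambda H\le13R.$$

Thus $[U_I]\le13R$: the coupling turns the one-sided estimate (12) into a two-sided one.

Give $\mathcal W/\mathbb Rw^\circ$ the quotient seminorm $\inf_t[w-tw^\circ]$. By the standard volume bound, its ball of radius $13R$ can be partitioned into at most $(1+13000R/k)^D$ sets of diameter at most $k/250$. Partition $[-12\sigma,12\sigma]$ into intervals of length at most $H$. Classifying regular pairs by the value of $(U_I,n_I)$, we obtain at most

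$$L=(1+13000R/k)^D(1+24\sigma/H)$$

classes.

Take an independent copy $(\Lambda_I',\Lambda_J')$ of the coupled pair. By the Cauchy–Schwarz inequality, both pairs are regular and in the same class with probability at least $1/(4L)$. On that event,

$$[U_I-U_I'-tw^\circ]\le k/200\qquad\text{for some real }t.$$

Exchanging the two pairs reverses the sign of $t$. So with probability at least $1/(8L)$, the event occurs and we can take $t\ge0$.

Now form $\Lambda=\Lambda_I\cup\Lambda_J'$. Its two parts come from independent copies, so $\Lambda$ is a $\tau$-sample of $S$. Also, $v(\Lambda)=(U_I-U_I')+(U_I'+U_J')$. With probability at least $1/(8L)$, we therefore have

$$\begin{gathered}[v(\Lambda)-tw^\circ]\le\frac k{200}+1008\lambda H\ \text{ for some }t\ge0,\qquad\big||\Lambda|-k\big|\le85H,\\ \sum_{i\in\Lambda}B_i(x)\ge\frac{k\bar B(x)}8-288Hr_j\qquad\text{for all }j\text{ and }x\in Y_j.\end{gathered}\tag{13}$$

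*Step 4.* Generate $\Gamma$ from $\Lambda$ as in the proof of Lemma 3. When (13) holds, at most $85H$ elements change. Each change affects the seminorm by at most $12\lambda$ and the sum of the remainders by at most $2r_j$. Since $\lambda H=10^{-6}k$,

$$\frac k{200}+(1008+1020)\lambda H\le\frac k{100},\qquad(288+170)Hr_j\le\frac{ke_j}{100}.$$

Thus $\Gamma$ satisfies (9) and (10), and it is $\varepsilon$-good. As $\Gamma$ is uniform and independent of $|\Lambda|$,

$$\pi_k(\varepsilon)\cdot\mathbb P\big(\big||\Lambda|-k\big|\le85H\big)\ge\frac1{8L}.$$

Every point probability of a binomial variable with variance $\sigma^2$ is $O(1/\sigma)$. The second factor on the left is therefore $O(\min\{1,H/\sigma\})$, which cancels the factor $1+24\sigma/H$ in $L$ up to an absolute constant. Substituting the value of $R$ gives (7). □

### 4.2 Consequences for sampling

**Corollary 1** *Suppose that Assumption 1 holds, $D\ge1$, $1\le k<K$, and $0<\beta<1$. Let $C_2=2C_1^2$, and suppose that*

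$$\theta\equiv C_2\Big(\frac{\ln(1/\beta)}M\Big)^{1/D}\le1.$$

*Then, with probability at least $1-\beta$,*

$$EFGS_M(k)-RP\le\max\big\{\theta\,(RP-EGSO(k)),\ RES(k)\big\}.$$

**Proof.** For every $\varepsilon$ larger than the right-hand side, Theorem 1 gives $\pi_k(\varepsilon)\ge(\theta/C_2)^D=\ln(1/\beta)/M$. There are finitely many groups, so this also holds when $\varepsilon$ equals the right-hand side. The probability that no sampled group is $\varepsilon$-good is at most $\exp(-M\pi_k(\varepsilon))\le\beta$. □

Up to the resolution, $RP$ is thus likely to lie in the top $\theta$-fraction of the interval $[EGSO(k),EFGS_M(k)]$. The number of groups needed for this depends only on $\theta$, $\beta$ and $D$.

**Corollary 2** *Suppose that Assumption 1 holds, $p_0=0$, and the probabilities are rational. Define $RES(k)$ using a norm in which every $c^Tx+Q_i(x)$ is 1-Lipschitz on $X$. Consider the SAA problem with $k\ge1$ independent draws, and let $\widetilde G_k$ be $RP$ minus its expected optimal value. For positive $\varepsilon\ge RES(k)$, all of its optimal solutions satisfy $F(x)\le RP+\varepsilon$ with probability at least*

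$$C_1^{-(D+1)}\Big(\frac{\varepsilon}{\varepsilon+\widetilde G_k}\Big)^D.$$

**Proof.** Split the scenarios into equally likely copies, and apply Theorem 1. Splitting changes neither $F$ nor the resolution just defined. As the number of copies grows, the scenario counts of a uniform group converge in distribution to those of $k$ independent draws. There are finitely many count vectors, so both sides of (7) converge. □

## 5 Tightness of the bounds

The examples in this section have $c=0$, $p_0=0$ and equal probabilities on $S$, so $g_i=Q_i$. We specify their recourse costs directly. This is legitimate because a maximum of finitely many affine functions is the value function of a linear recourse problem. Translations and slack variables put the feasible sets in the form of Section 1 without changing $N$ or $d$.

### 5.1 The exponent

**Theorem 2** *Let $N\ge1$ and $d\ge0$ satisfy $D\ge1$, and let $(d+1)/k\le\varepsilon\le1/2$. There is an instance satisfying Assumption 1, with continuous recourse, $\lceil\log_2N\rceil$ binary variables, $\Delta\le16$ and $G_k\le2\sqrt{H/k}$, in which the share of groups of size $k$ that have even one $\varepsilon$-optimal solution is at most*

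$$\Big(66\,\varepsilon\sqrt{k/(d+1)}\Big)^D.\tag{14}$$

**Proof.** A decision is a pair $(j,u)$, where $j\in\{0,\dots,N-1\}$ is written in binary and $u\in[-1,1]^d$. A scenario type consists of the following independent, uniformly distributed data:

- signed unit coordinate vectors $a_0,\dots,a_{N-1}\in\mathbb R^d$, omitted if $d=0$;
- signs $s_1,\dots,s_{N-2}$, omitted if $N\le2$.

Put $s_0=s_{N-1}=0$, $\alpha_0=0$, and $\alpha_j=s_j-s_{j-1}$ for $j\ge1$. Then $\sum_j\alpha_j=0$. Repeat all types equally often, so that $K\ge2k^2$. With $\gamma=2\varepsilon$, the cost of a scenario is

$$Q(0,u)=\gamma\|u\|_\infty+a_0^Tu,\qquad Q(j,u)=\gamma+\alpha_j+a_j^Tu\quad(j\ge1).$$

To represent this cost, subtract from the $j$th expression a large multiple of the Hamming distance between the binary variables and the code of $j$, and take the maximum over $j$. That distance is affine in the binary variables. The norm $8\|\cdot\|_\infty$ satisfies (3), so $\Delta\le16$.

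We have $F(0,u)=\gamma\|u\|_\infty$ and $F(j,u)=\gamma$ for $j\ge1$. Suppose that a group has an $\varepsilon$-optimal solution. This solution has $j=0$ and $\|u\|_\infty<1$, so by positive homogeneity the optimal value of the group is zero.

Let $A_j$ and $V_j$ be the sums of $\alpha_j$ and $a_j$ over the group, and put $r=\gamma k\ge d+1$. No decision has negative group cost, so

$$\|V_j\|_1\le r+A_j\qquad\text{for all }j.\tag{15}$$

We bound the probability of (15) for $k$ independent draws. These draws are distinct with probability at least $1/2$, so the share of groups satisfying (15) is at most twice that probability.

Suppose that $N\ge3$. Condition (15) forces $A_j\ge-r$, and $A_1+\dots+A_{N-1}=0$. The number of such integer vectors is

$$\binom{(N-1)\lfloor r\rfloor+N-2}{N-2}\le(3er)^{N-2}.$$

Each of them determines the $N-2$ independent sums of the signs. A sum of $m$ random signs has point probabilities at most $(m+1)^{-1/2}$. So the condition on the $A_j$ has probability at most $(3er/\sqrt k)^{N-2}$.

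Suppose that $d\ge1$, and fix $j$. Let $m_1,\dots,m_d$ count the draws in which $a_j$ lies on each axis. The multinomial formula gives

$$\mathbb E\prod_l(m_l+1)^{-1}\le\frac{d^d\,k!}{(k+d)!}\le(d/k)^d.$$

Conditioning on the counts and applying Jensen's inequality shows that the point probabilities of $V_j$ are at most $(d/k)^{d/2}$. An $\ell_1$-ball of radius $s\ge0$ contains at most $(2s+d)^d/d!$ integer points. Hence

$$\mathbb P(\|V_j\|_1\le s)\le\Big(\frac{e(2s+d)}{\sqrt{dk}}\Big)^d.$$

The $V_j$ are independent of each other and of the $A_j$, and the radii in (15) have mean $r$. By the arithmetic–geometric mean inequality, (15) has conditional probability at most $(3er/\sqrt{dk})^{Nd}$ given the $A_j$.

Multiply the two estimates, and use $(d+1)^D\le4^Dd^{Nd}$, with $0^0=1$. The share of groups satisfying (15) is then at most $2\big(6er/\sqrt{(d+1)k}\big)^D$, which is at most (14).

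Finally, $\mathbb EA_j^2\le2k$ and $\mathbb E\|V_j\|_1^2\le dk$. Therefore

$$G_k\le\frac1k\,\mathbb E\max_j\big(|A_j|+\|V_j\|_1\big)\le\frac1k\sqrt{N(4k+2dk)}\le2\sqrt{H/k}.\qquad\square$$

Fix $N$ and $d$, take $\varepsilon=k^{-3/4}$, and let $k$ grow. Then $\varepsilon\ge RES(k)$ eventually, and (14) shows that no exponent smaller than $D$ is valid in (7). The instances also satisfy

$$\pi_k(\varepsilon)\le\Big(264\sqrt N\,\frac{\varepsilon}{\varepsilon+G_k}\Big)^D.$$

For $N=1$, Theorem 1 is therefore optimal up to the value of $C_1$.

### 5.2 Stochastic linear programs

The *median gap* of an instance is the least $\varepsilon$ such that $\mathbb P(EFGS_M(k)-RP\le\varepsilon)\ge1/2$. Let $\Phi(d,k,M)$ be its supremum over all normalized stochastic linear programs that satisfy Assumption 1, have $\dim X\le d$, and have $K>k$. The supremum also ranges over the choices of the solutions $x^G(\Gamma)$.

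**Theorem 3** *For all positive integers $d$, $k$ and $M$, the quantity $\Phi(d,k,M)$ lies between two absolute positive multiples of*

$$\min\Big\{1,\ \sqrt{\frac dk}\,M^{-1/d}+\frac dk\Big\}.$$

**Proof.** *Upper bound.* The gap never exceeds $\Delta\le1$. Take subgradients $u_i$ at $x^*$ as in Theorem 1, and let $u_\Gamma$ be their mean over a uniform group. John's theorem and a variance calculation give $\mathbb E\|u_\Gamma-\bar u\|_*\le\sqrt{d/k}$. Since $f_\Gamma\ge-\|u_\Gamma-\bar u\|_*$ on $X$, we have $G_k\le\sqrt{d/k}$. Corollary 1 with $\beta=1/2$ now settles the case $M\ge C_2^d$.

If $M<C_2^d$, then $M^{-1/d}>1/C_2$, and one group suffices. Lemma 2 with $Y_1=X$ and $r_1=1$ shows that a minimizer $\hat x$ of $f_\Gamma$ satisfies

$$0\ge f_\Gamma(\hat x)\ge f(\hat x)/8-\|u_\Gamma-\bar u\|_*-Z/k.$$

Thus $\mathbb Ef(\hat x)\le8\sqrt{d/k}+192d/k$, and Markov's inequality applies.

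*Lower bound.* Let $K=2k$, $d'=\min\{d,k\}$, $\gamma=d'/(4k)$ and $X=[-1,1]^{d'}$. Let $a_i$ be the $i$th unit vector for $i\le d'$, and zero otherwise. Put

$$Q_i(u)=\gamma\|u\|_\infty+\big(a_i-\mathbf 1/(2k)\big)^Tu.$$

Then $F(u)=\gamma\|u\|_\infty$, and we may take $\Delta=4$. Over any group of size $k$, each coordinate of the linear term sums to $\pm1/2$. As $d'/2>\gamma k$, every group has a negative optimal value, and all of its solutions have $\|u\|_\infty=1$. After rescaling, this gives $\Phi\ge\min\{1,d/k\}/16$.

Now put $\varepsilon=\sqrt{d/k}\,M^{-1/d}/200$. If $d\ge k$ or $\varepsilon<(d+1)/k$, the preceding bound suffices. Otherwise apply Theorem 2 with $N=1$. The probability that any of the $M$ groups has an $\varepsilon$-optimal solution is at most $(66/200)^d<1/2$. Hence $\Phi\ge\varepsilon/16$. □

While the term $\sqrt{d/k}\,M^{-1/d}$ dominates, multiplying the number of groups by $2^d$ has the same effect on this rate as multiplying the group size by four. For $k\ge d$, about $(k/d)^{d/2}$ random groups reach the limiting order $d/k$, however large $K$ is.

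### 5.3 A counterexample for $EFGS$

Section 4 of the preprint of [14] asks whether $EFGS(k)$ is nonincreasing in $k$. The next result shows that its gaps can form any positive sequence, even when all the lower bounds are nearly exact. It also shows that the resolution cannot be removed from (1).

**Proposition 1** *Let $K\ge2$, let $t_1,\dots,t_{K-1}>0$, and let $0<\gamma\le\min_kt_k$. There is a stochastic linear program satisfying Assumption 1, with $\dim X=2$ and a unique first-stage solution for every group, such that*

$$EFGS(k)-RP=t_k\quad\text{and}\quad RP-EGSO(k)\le\gamma\qquad\text{for }1\le k<K.$$

**Proof.** Choose $\theta_1,\dots,\theta_K\in[0,1]$ so that the means $\theta_\Gamma$ over nonempty groups are all distinct. Let $\delta$ be the least distance between two of these means. Let $X$ be the polygon with vertices $P_\Gamma=(\theta_\Gamma,\theta_\Gamma^2)$.

The affine function $l_\theta(x)=x_2-2\theta x_1+\theta^2$ takes the value $(\theta_\Gamma-\theta)^2$ at $P_\Gamma$. Hence

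$$\beta_\Gamma=\max\{0,\ 1-l_{\theta_\Gamma}/\delta^2\}$$

equals $1$ at $P_\Gamma$ and $0$ at the other vertices. For nonempty $\Gamma\ne S$ and for $i\in S$, put

$$m_\Gamma=\frac{t_{|\Gamma|}-\gamma(\theta_\Gamma-\theta_S)^2}{1-|\Gamma|/K}\ge0,\qquad Q_i=\gamma\,l_{\theta_i}+\sum_{\Gamma\not\ni i}m_\Gamma\beta_\Gamma.$$

The mean of the $l_{\theta_i}$ over a group $\Gamma$ differs from $l_{\theta_\Gamma}$ by a constant, so its unique minimizer is $P_\Gamma$. The remaining terms of the group cost are nonnegative and vanish at $P_\Gamma$. Thus $x^G(\Gamma)=P_\Gamma$, and $x^*=P_S$. For $\Gamma\ne S$,

$$F(P_\Gamma)-RP=\gamma(\theta_\Gamma-\theta_S)^2+(1-|\Gamma|/K)\,m_\Gamma=t_{|\Gamma|}.$$

Take $Q_0=l_{\theta_\Gamma}$ for a group $\Gamma$ with $t_{|\Gamma|}$ largest. The reference solution then improves none of the upper bounds. Finally, all costs are nonnegative on $X$ and $RP\le\gamma$, so $RP-EGSO(k)\le\gamma$. □

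## 6 Discussion and future work

Under Assumption 1, the gap of the lower bound of [14] controls the share of good solutions among the groups, down to the resolution. Reaching a fixed fraction of that gap, or the resolution if it is larger, takes a number of sampled groups that depends on neither $K$ nor $k$. This gives a sense in which the upper bound is the more accurate one, as the experiments in [14] suggested.

The results have three limitations.

- The constants are far too large to predict the behavior at the small group sizes tested in [14].
- Assumption 1 generally fails when integer recourse depends on continuous first-stage variables, as in the `dcap` instances used there.
- The exponent $D$ can be exponential in the number of binary variables. Theorem 2 shows that this is unavoidable in the worst case.

Two questions remain open here. First, we have shown that the order $H\Delta/k$ of the resolution is optimal for $N=1$, but we have not determined its optimal dependence on $N$. Second, with general integer variables, $N$ grows with their ranges. For continuous recourse, it is natural to ask whether $N$ can be replaced by $2^{k_1}$ in the exponent.
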